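\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=28mm]{geometry}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cR}{\mathcal R}
\newcommand{\cK}{\mathcal K}
\newcommand{\cO}{\mathcal O}
\newcommand{\cT}{\mathcal T}
\newcommand{\cJ}{\mathcal J}
\newcommand{\eps}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}

\title{Sharp stability conditions for damped waves\\ under small fluctuations of the time delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the wave equation with a damping $a(x)u_t$ and a delayed feedback $b(x)u_t(t-\tau(t))$, on a smooth bounded domain having no contact of infinite order with its tangents. The coefficients are bounded, and continuous outside a closed set in which rays spend zero time. The delay fluctuates about a constant of any size and satisfies $\tau'\le d$, with $0<d\le\infty$. We prove that, as the amplitude of the fluctuations tends to zero, the worst growth rate tends to the larger of the constant-delay rate and the rate of a one-dimensional system along rays. If $b=\kappa a$ and $a\ge0$ satisfies the geometric control condition, we deduce that exponential stability survives all sufficiently small fluctuations if and only if $|\kappa|<\pi d(2-d)/(4\sin(\pi d/2))$ when $d<1$, and if and only if $|\kappa|<\pi/4$ when $d\ge1$. We also show that a fluctuating delay can trap and amplify waves in an undamped region, however strong the damping is elsewhere.
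\end{abstract}

\section{Introduction}

Every feedback acts with some lag, and the lag is seldom exactly constant. For hyperbolic equations this cannot be ignored, because very short lags may already destroy the decay of the energy \cite{Datko,DLP,LRW}.

For the wave equation with a constant delay, the threshold was found by Nicaise and Pignotti \cite{NP06}. If the delayed damping is weaker than the instantaneous one, the energy decays exponentially for every delay. Otherwise some arbitrarily small delays prevent decay. Our aim is to find the threshold when the delay fluctuates in time.

Let $\Omega\subset\RR^N$ be a bounded connected open set whose boundary is smooth and has no contact of infinite order with its tangent lines. A \emph{ray} is the spatial projection $\gamma:\RR\to\overline\Omega$, traveled at unit speed, of a generalized bicharacteristic \cite{MS}. We denote by $\cR$ the set of rays. Throughout, $a,b:\overline\Omega\to\RR$ are bounded Borel functions, continuous outside a closed set $\Sigma$ such that
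\begin{equation}\label{coeff}
|\{s\in\RR:\gamma(s)\in\Sigma\}|=0,\quad\forall\,\gamma\in\cR .
\end{equation}
This covers all continuous coefficients and, for instance, those which jump across finitely many spheres contained in $\Omega$. The model is
\begin{equation}\label{wave}
\begin{array}{ll}
u_{tt}-\Delta u+a(x)u_t(x,t)+b(x)u_t(x,t-\tau(t))=0&\mbox{in }\Omega\times(0,\infty),\\
u=0&\mbox{on }\partial\Omega\times(0,\infty),\\
U(t)=f(t),&t\in[-\bar\tau,0],
\end{array}
\end{equation}
where $U=(u,u_t)$ and $f$ is continuous with values in $H^1_0(\Omega)\times L^2(\Omega)$.

Fix $\tau_0\ge0$ and $d\in(0,\infty]$, and put $\bar\tau=\tau_0+1$. For $0\le\eps\le1$, let $\cD_\eps$ be the class of continuous $\tau:[0,\infty)\to[0,\infty)$ with
\begin{equation}\label{class}
|\tau(t)-\tau_0|\le\eps,\qquad \tau'\le d .
\end{equation}
The second condition means that $\tau(t)-\tau(s)\le d(t-s)$ for $t>s$; it is void if $d=\infty$. Let $\omega(\eps)$ be the infimum of the $\omega$ for which there is a constant $C$ with
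\[
\|U(t)\|\le Ce^{\omega t}\|f\|_\infty,\quad\mbox{for all } t\ge0,\ \mbox{all } f\mbox{ and all }\tau\in\cD_\eps .
\]
Thus $\omega(0)$ is the growth rate for the constant delay $\tau_0$.

Two kinds of sufficient conditions are available for time-dependent delays. For $b=\kappa a$ and $d<1$, the Lyapunov method leads to $|\kappa|<\sqrt{1-d}$; see \cite{NVF,FNV,NPV,NP11} for internal, boundary and abstract feedbacks. This condition becomes empty as $d\to1$. The perturbative method of \cite{Pig,KP} asks instead that the delayed term be small compared with the decay constants of the undelayed semigroup. Continelli and Pignotti \cite{CP} showed that this method needs no assumption on $\tau'$. Their result raises the question of how large the delayed feedback may really be once the bound on $\tau'$ is dropped. To our knowledge, the optimal ratio was not known for any $d>0$.

Our main result, Theorem \ref{main}, is the formula
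\begin{equation}\label{formula}
\lim_{\eps\to0^+}\omega(\eps)=\max\{\omega(0),\Gamma\},
\end{equation}
where $\Gamma$ is the largest growth rate of the one-dimensional system \eqref{ray} along rays. That system couples the two directions of travel: a fluctuating delay sends part of a wave back along its own ray. When $b=\kappa a$ and $a\ge0$ satisfies the geometric control condition, we determine the sign of $\Gamma$. Theorem \ref{sharp} states that stability survives all sufficiently small fluctuations if and only if
\begin{equation}\label{kappa}
|\kappa|<\kappa_d:=\begin{cases}\dfrac{\pi d(2-d)}{4\sin(\pi d/2)},&0<d<1,\\[3mm] \pi/4,&1\le d\le\infty .\end{cases}
\end{equation}
The threshold does not depend on $\Omega$, $a$ or $\tau_0$. For $d<1$ it satisfies $\sqrt{1-d}<\kappa_d<1$. Hence the constant-delay condition $|\kappa|<1$ is insufficient for every $d>0$, while the degeneration of $\sqrt{1-d}$ at $d=1$ does not occur for small fluctuations. Finally, Theorem \ref{trap} shows that a long enough segment carrying delayed feedback and no damping produces instability, whatever the damping elsewhere.

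Our stability statements need the fluctuations to be small, although the delay may be large and, in Theorem \ref{sharp}, may drift slowly. For large fast fluctuations we only prove that \eqref{kappa} is necessary. We do not treat the time-dependent gains allowed in \cite{CP}.

Formula \eqref{formula} is modeled on Lebeau's formula for the undelayed equation \cite{Leb}, and its proof uses his propagation theorem for defect measures. We also use averaging, for which see \cite{HVL} and, for modulated delays, \cite{GJUS}. The passage to one dimension is a transference argument in the spirit of \cite{Cal}. The trapping mechanism resembles the oscillation of phase-conjugate mirrors in optics \cite{YP}.

The paper proceeds as follows. Section \ref{well} deals with well-posedness and collects the facts about rays that we need. Section \ref{model} introduces the system along rays. The upper and lower bounds in \eqref{formula} are proved in Sections \ref{stab} and \ref{inst}. Section \ref{examples} contains the threshold \eqref{kappa} and the trapping result.

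\section{Well-posedness and preliminaries}\label{well}

Let $H=L^2(\Omega;\CC)$ and let $P=\sqrt{-\Delta}$, with Dirichlet conditions. The operator $P$ commutes with complex conjugation. The map $U\mapsto w=u_t+iPu$ is an isometry of the energy space onto $H$, and it turns \eqref{wave} into
\begin{equation}\label{w}
w'(t)=iPw(t)-a\re w(t)-b\re w(t-\tau(t)).
\end{equation}
All the equations below have the form
\[
z'(t)=iZz(t)+F_0(t)z(t)+F_1(t)z(t-\tau(t))+g(t)
\]
in a Hilbert space. Here $Z$ is self-adjoint, $F_0,F_1$ are real-linear, strongly measurable and uniformly bounded, and $\tau$ is Borel with values in $[0,\bar\tau]$. As in \cite{CP}, Duhamel's formula and a fixed point argument give a unique mild solution for every bounded Borel history. If $z=0$ for $t<0$, Gronwall's lemma gives
\begin{equation}\label{gron}
\sup_{[0,T]}\|z\|\le C\Big(\|z(0)\|+\sup_{t\le T}\Big\|\int_0^te^{-irZ}g(r)\,dr\Big\|\Big).
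\end{equation}
We use \eqref{gron} to compare an approximate solution, with residual $g$, to an exact one. Constants $C$ may depend on $T$ and on the coefficients.

The \emph{fundamental solution} maps $y$ to $z(t)$, where $g=0$, $z(0)=y$ and $z=0$ for $t<0$. For \eqref{w} we denote it by $W_\tau(t)$, and we set $M_\eps(t)=\sup_{\tau\in\cD_\eps}\|W_\tau(t)\|$.

\begin{Lemma}\label{fund}
The functions $e^{-itP}W_\tau(t)$ and $M_\eps(t)$ are Lipschitz on $[0,T]$, uniformly in $\tau$ and $\eps$. The map $f\mapsto w(t)$, on continuous histories, has norm at least $\|W_\tau(t)\|$. Moreover, with $C_0=1+\bar\tau\sup|b|$,
\begin{equation}\label{voc}
\|w(t)\|\le C_0\|f\|_\infty\sup_{[t-\bar\tau,t]}M_\eps,\qquad t\ge\bar\tau,\ \tau\in\cD_\eps .
\end{equation}
\end{Lemma}
\begin{proof}
The first claim follows from Duhamel's formula. For the second, take the histories $(1+nt)_+y$ and let $n\to\infty$. For the third, regard the values of the history at negative times as a source supported in $[0,\bar\tau]$. Then apply variation of constants, noting that $\cD_\eps$ is invariant under left shifts.
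\end{proof}

For a function $\psi$ on $\overline\Omega$, write $\psi^s=e^{-isP}\psi e^{isP}$ and $\psi_\gamma(s)=\psi(\gamma(s))$.

\begin{Lemma}\label{comm}
If $\psi\in C^\infty(\overline\Omega)$, then $[P,\psi]$ is bounded on $H$. Hence $s\mapsto\psi^s$ is Lipschitz in operator norm.
\end{Lemma}
\begin{proof}
The operator $Q=[P^2,\psi]=-(\Delta\psi)-2\nabla\psi\cdot\nabla$ is skew-symmetric and bounded from $D(P)$ to $H$. By interpolation, $|\langle Qx,y\rangle|\le C\|P^{1/2}x\|\|P^{1/2}y\|$. For finite sums of eigenfunctions,
\[
\langle[P,\psi]x,y\rangle=\int_0^\infty\langle Qe^{-tP}x,e^{-tP}y\rangle\,dt .
\]
We conclude by the Cauchy--Schwarz inequality, since $\int_0^\infty\|P^{1/2}e^{-tP}x\|^2dt=\frac12\|x\|^2$.
\end{proof}

Under our assumption on $\partial\Omega$, the generalized flow is uniquely defined and continuous \cite{MS}. So $\cR$ is shift invariant, and compact for locally uniform convergence. We quote the propagation theorem for defect measures \cite{Leb,BG,BL} (see also \cite{LLTT}) in the following form.

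\begin{Theorem}\label{defect}
{\rm(a)} If $z_n\rightharpoonup0$ in $H$, there are a subsequence and a finite positive measure $\mu$ on $\cR$ such that
\[
\langle\psi^sz_n,z_n\rangle\to\int_\cR\psi(\gamma(s))\,d\mu(\gamma),\qquad\forall\,\psi\in C(\overline\Omega),\ s\in\RR .
\]
For $F$ in a countable dense subset of $C(\cR)$ one has $\int F\,d\mu=\lim Q_F(z_n,z_n)$, where the $Q_F$ are bounded sesquilinear forms which do not depend on the sequence.

{\rm(b)} Every Dirac mass on $\cR$ arises from a sequence of unit vectors.
\end{Theorem}

Here $\mu$ is the defect measure of the waves $e^{itP}P^{-1}z_n$. Being invariant under the flow, it can be read as a measure on trajectories. The $Q_F$ are the pairings with the pseudodifferential test operators which define it, and $F$ is the integral of the test symbol along the trajectory. Part (b) is obtained from wave packets when $\gamma(0)\in\Omega$, and by density of such rays otherwise.

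The next lemma diagonalizes all the $\psi^s$ at once at high frequency. Fix a free ultrafilter $\mathcal U$ on $\mathbb N$.

\begin{Lemma}\label{diag}
There are a Hilbert space $\mathbb K=\bigoplus_jL^2(\cR,\mu_j)$ and a complex-linear map $\iota$, from weakly null sequences $x=(x_n)$ in $H$ to $\mathbb K$, such that
\[
\|\iota x\|=\lim_{\mathcal U}\|x_n\|,\qquad \iota(\psi^sx)=\psi(\gamma(s))\,\iota x,\quad\forall\,\psi\in C(\overline\Omega;\RR),\ s\in\RR .
\]
\end{Lemma}
\begin{proof}
We use the multiplicative domain argument of \cite{Choi}. Let $\mathbb H$ be the Hilbert space obtained from weakly null sequences, with the product $\lim_{\mathcal U}\langle x_n,y_n\rangle$, by quotient and completion. Countably many limits along $\mathcal U$ can be attained along one subsequence. So, by Theorem \ref{defect}, the numbers $\lim_{\mathcal U}Q_F(x_n,x_n)$ define a positive measure $\mu_x$ of mass $\|x\|^2_{\mathbb H}$, which depends quadratically on $x$.

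Hence $\langle\Phi(F)x,x\rangle=\int F\,d\mu_x$ defines a positive unital map $\Phi:C(\cR)\to\mathcal L(\mathbb H)$, and $\Phi$ sends the function $\gamma\mapsto\psi(\gamma(s))$ to $\psi^s$. By Stinespring's theorem \cite{Sti}, $\Phi=\iota^*\varpi(\cdot)\iota$, where $\iota:\mathbb H\to\mathbb K$ is an isometry and $\varpi$ is a unital $*$-representation of $C(\cR)$. By the spectral theorem we may assume that $\varpi$ acts by multiplication on $\bigoplus_jL^2(\cR,\mu_j)$. For $F(\gamma)=\psi(\gamma(s))$ we have $\Phi(F^2)=\Phi(F)^2$, and therefore
\[
\|\varpi(F)\iota x-\iota\Phi(F)x\|^2=\langle\Phi(F^2)x,x\rangle-\|\Phi(F)x\|^2=0 .\qedhere
\]
\end{proof}

\section{A model along rays}\label{model}

A \emph{profile} is a continuous function $\theta:\RR\to\RR$ with $\theta'\le d$, periodic with a period in $\pi\mathbb N$. Denoting the mean over a period by $\langle\cdot\rangle$, we set
\[
m(\theta)=\big(\langle e^{-i\theta(t)}\rangle,\ \langle e^{i(\theta(t)-2t)}\rangle\big)\in\CC^2 .
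\]
Let $\cK$ be the closed convex hull of these points. With $d_*=\min\{d,1\}$, put
\[
\alpha_d=\frac{2\sin(\pi d_*/2)}{\pi d_*},\qquad\beta_d=\frac{2\sin(\pi d_*/2)}{\pi(2-d_*)} .
\]
Then $\alpha_d\ge\beta_d>0$ and
\begin{equation}\label{int}
\frac1{\kappa_d}=\alpha_d+\beta_d=\frac4\pi\int_0^{\pi/2}\cos x\,\cos((1-d_*)x)\,dx .
\end{equation}
For $d<1$ the inequalities $\sqrt{1-d}<\kappa_d<1$ follow from \eqref{int}, by Cauchy--Schwarz and by $\cos((1-d)x)>\cos x$.

\begin{Lemma}\label{K}
{\rm(i)} The set $\cK$ contains $\pm(\alpha_d,\beta_d)$, and hence $0$.

{\rm(ii)} $|\alpha|+|\beta|\le1/\kappa_d$ for all $(\alpha,\beta)\in\cK$.

{\rm(iii)} Let $\theta$ be continuous on an interval of length $l$, with $\theta'\le d$ and oscillation at most $h$. Then the mean of $(e^{-i\theta},e^{i(\theta-2t)})$ over this interval lies within $C(1+h)/l$ of $\cK$, where $C$ depends only on $d$.
\end{Lemma}
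\begin{proof}
(i) Consider the $\pi$-periodic sawtooth equal to $d_*t$ on $(-\pi/2,\pi/2)$. Replacing its jumps by steep descents, we get profiles with $m(\theta)\to(\alpha_d,\beta_d)$. Adding $\pi$ to $\theta$ changes both signs.

(ii) By convexity it is enough to consider $(\alpha,\beta)=m(\theta)$. Adding a constant to $\theta$ and translating $t$, we may assume that $\alpha,\beta\ge0$. With $\sigma(t)=t-\theta(t)$,
\[
\alpha+\beta=\langle\cos\theta+\cos(2t-\theta)\rangle=2\langle\cos t\,\cos\sigma(t)\rangle .
\]
If $d\ge1$, this is at most $2\langle|\cos t|\rangle=4/\pi$. If $d<1$, then $\sigma$ increases at rate at least $1-d$, and it maps a period onto an interval of the same length. So the proportion of times at which $\operatorname{dist}(\sigma(t),\pi\mathbb Z)<x$ is at most $2x/(\pi(1-d))$. Normalize the period to $[0,1]$. The decreasing rearrangement of $|\cos\sigma|$ is then at most $\cos((1-d)\pi r/2)$, and that of $|\cos t|$ is $\cos(\pi r/2)$. The Hardy--Littlewood inequality and \eqref{int} give the claim.

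(iii) Bring $\theta$ back to its initial value, linearly, on an adjacent interval of length between $h/d_*$ and $h/d_*+\pi$. Choose this length so that the total length lies in $\pi\mathbb N$, and extend periodically.
\end{proof}

A \emph{control} is a measurable function $c=(\alpha,\beta):[0,\infty)\to\cK$. Given a ray $\gamma$ and a control $c$, consider in $L^2(\RR;\CC^2)$ the system
\begin{equation}\label{ray}
\begin{array}{l}
(\partial_t+\partial_s)p=-\frac12a_\gamma(s)\,p-\frac12b_\gamma(s)\big[\alpha(t)\,p(t-\tau_0,s)+\beta(t)\,q(t-\tau_0,s)\big],\\[2mm]
(\partial_t-\partial_s)q=-\frac12a_\gamma(s)\,q-\frac12b_\gamma(s)\big[\bar\beta(t)\,p(t-\tau_0,s)+\bar\alpha(t)\,q(t-\tau_0,s)\big].
\end{array}
\end{equation}
We write $X=(p,q)$, and $A_c(t)X(t-\tau_0)$ for the pair of brackets. By Lemma \ref{K}, $\|A_c(t)\|\le1/\kappa_d$. Let $Y_{\gamma,c}(t)$ be the fundamental solution, and define
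\begin{equation}\label{Gamma}
G(T)=\sup_{\gamma,c}\|Y_{\gamma,c}(T)\|,\qquad\Gamma=\limsup_{T\to\infty}\frac{\log G(T)}T .
\end{equation}
The number $\Gamma$ is finite, by \eqref{gron} and because $c=0$ is a control. Signals in \eqref{ray} travel at speed at most one, and the analogue of \eqref{voc} holds with $G$ in place of $M_\eps$.

We next show that it suffices to treat smooth coefficients. A \emph{reference delay} is a piecewise $C^1$ function $\tau_*:[0,T]\to[0,\bar\tau]$, possibly with finitely many jumps, such that $\tau_*'\neq1$ a.e.\ and $t-\tau_*(t)$ has finitely many zeros. The constant $\tau_0$ is one. Put
\[
\rho(\tau)=\|\tau-\tau_*\|_{L^1(0,T)}+\big|\{t\le T:(t-\tau(t))(t-\tau_*(t))\le0\}\big| .
\]
Then $\rho(\tau)\to0$ as $\tau\to\tau_*$ in $L^1(0,T)$. If $h$ vanishes for $t<0$, and is bounded by $K$ and $K$-Lipschitz on $[0,T]$, then
\begin{equation}\label{rho}
\int_0^T\|h(t-\tau(t))-h(t-\tau_*(t))\|\,dt\le K\rho(\tau).
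\end{equation}

\begin{Lemma}\label{smooth}
There are $a_j,b_j\in C^\infty(\overline\Omega)$ whose fundamental solutions $W^j,Y^j$ satisfy, for every $T$ and every reference delay $\tau_*$,
\[
\lim_{j\to\infty}\ \lim_{\delta\to0}\ \sup_{\|\tau-\tau_*\|_{L^1}\le\delta}\|W_\tau(T)-W^j_\tau(T)\|=0,\qquad
\lim_{j\to\infty}\ \sup_{\gamma,c}\|Y_{\gamma,c}(T)-Y^j_{\gamma,c}(T)\|=0 .
\]
\end{Lemma}
\begin{proof}
Take smooth cutoffs $0\le\chi_j\le1$, equal to $1$ near $\Sigma$ and supported within distance $1/j$ of it. Let $a_j,b_j$ be smooth and within $1/j$ of $(1-\chi_j)a$, $(1-\chi_j)b$. Then $|a-a_j|+|b-b_j|\le\psi_j:=C\chi_j+2/j$. We claim that
\begin{equation}\label{small}
\sup_\gamma\int_0^T\psi_j(\gamma(s))^2\,ds\to0,\qquad\sup_{\|y\|\le1}\int_0^T\|\psi_je^{isP}y\|^2\,ds\to0 .
\end{equation}
If $\gamma_j\to\gamma$, then $\psi_j(\gamma_j(s))\to0$ for a.e.\ $s$, by \eqref{coeff}. Since $\cR$ is compact, the first limit follows.

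For the second, let $y_j\rightharpoonup y$ along a subsequence. By \eqref{coeff} and Fubini's theorem, $\Sigma$ is Lebesgue null, so the contribution of $y$ tends to zero. Let $\mu$ be a defect measure of $y_j-y$. For fixed $n$ we have $\psi_j\le\psi_n$ when $j$ is large. So the contribution of $y_j-y$ is asymptotically at most $\int_\cR\int_0^T\psi_n(\gamma(s))^2ds\,d\mu$, which tends to zero as $n\to\infty$. This proves \eqref{small}.

Now let $\|y\|=1$ and $h(t)=\|\psi_jW^j_\tau(t)y\|$. By Duhamel's formula, Minkowski's inequality and \eqref{small}, $h\to0$ in $L^2(0,T)$, uniformly in $y$ and $\tau$. Also, $h$ is uniformly bounded. By Lemmas \ref{fund} and \ref{comm}, it is Lipschitz on $[0,T]$ with a constant $C_j$. The residual of $W^j_\tau(\cdot)y$ in \eqref{w} has $L^1$ norm at most
\[
\int_0^Th(t)\,dt+\int_0^Th(t-\tau_*(t))\,dt+C_j\rho(\tau).
\]
The image of Lebesgue measure under $t\mapsto t-\tau_*(t)$ is absolutely continuous. So both integrals tend to zero uniformly as $j\to\infty$, and \eqref{gron} gives the first assertion.

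For \eqref{ray}, the first limit in \eqref{small} shows that $\psi_j(\gamma(s))$ times a free transport solution of unit norm is uniformly small in $L^2((0,T)\times\RR)$. Duhamel's formula and \eqref{gron} then give the second assertion.
\end{proof}

\section{Exponential stability}\label{stab}

For $c=(\alpha,\beta)$ and $v\in H$, write $c\cdot v=\alpha v+\beta\bar v$. Given a frequency $\lambda>0$, set
\[
e_{\lambda,\tau}(t)=\big(e^{-i\lambda\tau(t)},\ e^{i\lambda(\tau(t)-2t)}\big).
\]
If $w$ solves \eqref{w}, then $v=e^{-i\lambda t}w$ solves
\begin{equation}\label{v}
v'=i(P-\lambda)v-\tfrac12a\,(v+e^{-2i\lambda t}\bar v)-\tfrac12b\;e_{\lambda,\tau}(t)\cdot v(t-\tau(t)).
\end{equation}
We compare \eqref{v} with the averaged equation
\begin{equation}\label{av}
v'=i(P-\lambda)v-\tfrac12a\,v-\tfrac12b\;c(t)\cdot v(t-\tau_0),
\end{equation}
whose fundamental solution is denoted by $V_{\lambda,c}(t)$. We put $|h|_*=\sup_{t\le T}|\int_0^th|$. This norm metrizes weak-$*$ convergence on bounded subsets of $L^\infty(0,T)$.

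\begin{Lemma}\label{averaging}
Let $a,b$ be smooth. Let $\tau_*$ be a reference delay, and let $c$ be a control which vanishes wherever $\tau_*\ne\tau_0$. If $\|y\|=1$ and $\|(P-\lambda)y\|\le R$, then
\[
\|e^{-i\lambda T}W_\tau(T)y-V_{\lambda,c}(T)y\|\le C(1+R)\big(\lambda^{-1}+|e_{\lambda,\tau}-c|_*+\rho(\tau)\big),
\]
with $C$ independent of $\lambda,c,\tau,R,y$.
\end{Lemma}
\begin{proof}
Put $Z=P-\lambda$ and $v(t)=V_{\lambda,c}(t)y$. By Lemma \ref{comm}, equation \eqref{av} can be solved in the norm $\|v\|+\|Zv\|$, with bounds independent of $\lambda$. Thus
\begin{equation}\label{lip}
\|Zv(t)\|+\|v'(t)\|\le C(1+R)\quad\mbox{a.e. on }[0,T].
\end{equation}
The residual of $v$ in \eqref{v} is
\[
\tfrac12a\,e^{-2i\lambda t}\bar v+\tfrac12b\,(e_{\lambda,\tau}-c)\cdot v(t-\tau_*)+\tfrac12b\;e_{\lambda,\tau}\cdot\big(v(t-\tau)-v(t-\tau_*)\big).
\]
The last term is estimated by \eqref{rho}. Multiply the first two by $e^{-itZ}$. They become sums of products of two factors. One is a scalar function whose primitive is bounded by $\lambda^{-1}+|e_{\lambda,\tau}-c|_*$. The other is an $H$-valued function whose supremum and total variation are at most $C(1+R)$, by \eqref{lip} and Lemma \ref{comm}. An integration by parts and \eqref{gron} complete the proof.
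\end{proof}

Let $\Pi_{\lambda,R}$ be the spectral projection of $P$ on $[\lambda-R,\lambda+R]$.

\begin{Lemma}\label{upper}
Let $a,b$ be smooth. For fixed $c$, $R$ and $T$,
\[
\limsup_{\lambda\to\infty}\|V_{\lambda,c}(T)\Pi_{\lambda,R}\|\le\sup_\gamma\|Y_{\gamma,c}(T)\| .
\]
\end{Lemma}
\begin{proof}
Take $\lambda_n\to\infty$ and unit vectors $y_n$ in the range of $\Pi_{\lambda_n,R}$. Put $Z_n=P-\lambda_n$, $v_n(t)=V_{\lambda_n,c}(t)y_n$, and
\[
p_n(t,s)=e^{-isZ_n}v_n(t),\qquad q_n(t,s)=e^{-isZ_n}\overline{v_n(t)} .
\]
By \eqref{lip}, these functions are uniformly Lipschitz on $[0,T]\times\RR$. They are weakly null at each point, because $\lambda_n\to\infty$ while $Z_np_n$ and $Z_nq_n$ stay bounded. Equation \eqref{av} and its conjugate say exactly that $(p_n,q_n)$ solves \eqref{ray}, with the operators $a^s,b^s$ in place of $a_\gamma(s),b_\gamma(s)$.

Integrate these equations along characteristics and apply the map $\iota$ of Lemma \ref{diag}. It commutes with the integrals, by the uniform Lipschitz bounds. Hence $X=(\iota p,\iota q)$ is a $\mathbb K^2$-valued solution of \eqref{ray}, in which $\gamma$ is the variable of the spaces $L^2(\cR,\mu_j)$. Moreover, $\|X(t,s)\|^2=2\lim_{\mathcal U}\|v_n(t)\|^2$ for every $s$.

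Cut off $X(0,\cdot)$ outside $|s|\le S+T$. This does not change $X(T,s)$ for $|s|\le S$. The resulting problem in $L^2(\RR;\mathbb K^2)$ is solved ray by ray, so
\[
S\lim_{\mathcal U}\|v_n(T)\|^2\le(S+T)\sup_\gamma\|Y_{\gamma,c}(T)\|^2 .
\]
Let $S\to\infty$. As the sequences were arbitrary, the claim follows.
\end{proof}

\begin{Proposition}\label{finite}
For every $T>0$, $\ \lim_{\eps\to0}M_\eps(T)\le\max\{M_0(T),G(T)\}$.
\end{Proposition}
\begin{proof}
By Lemma \ref{smooth}, with $\tau_*=\tau_0$, we may assume that $a,b$ are smooth.

{\bf Step 1: localization in frequency.} Choose a real $\phi\in C_c^\infty(-1,1)$ with $\|\phi\|_{L^2}=1$, and put $\phi_R=R^{-1/2}\phi(\cdot/R)$. The map
\[
J:H\to L^2(\RR;H),\qquad(Jy)(\lambda)=\phi_R(P-\lambda)y,
\]
is an isometry which commutes with $P$ and with conjugation. For $\psi=a$ or $b$, Plancherel's theorem and Lemma \ref{comm} give
\[
\|(\psi J-J\psi)y\|^2=\int|\widehat{\phi_R}(s)|^2\,\|[\psi,e^{isP}]y\|^2\,ds\le CR^{-2}\|y\|^2 .
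\]
By \eqref{gron} in $L^2(\RR;H)$, we get $\|JW_\tau(T)-W_\tau(T)J\|\le C/R$ for all $\tau$. Therefore
\begin{equation}\label{loc}
\|W_\tau(T)\|\le C/R+\sup_\lambda\|W_\tau(T)\Pi_{\lambda,R}\| .
\end{equation}

{\bf Step 2: high frequencies.} Fix $R$ and $\eta>0$. Divide $[0,T]$ into equal intervals of length $\delta\le\eta$, and fix a finite $\eta$-net of $\cK$. There are finitely many controls on $[0,T]$ which are constant on these intervals and take values in the net.

For $\tau\in\cD_\eps$, apply Lemma \ref{K}(iii) to $\theta(r)=\lambda\tau(r/\lambda)$. On each interval, the mean of $e_{\lambda,\tau}$ lies within $C(\lambda^{-1}+\eps)/\delta$ of $\cK$. So, if $\lambda\ge\lambda_*$ with $\lambda_*$ large, and $\eps$ is small, one of our finitely many controls satisfies $|e_{\lambda,\tau}-c|_*\le C\eta$. Increasing $\lambda_*$ and decreasing $\eps$ if necessary, we obtain from Lemmas \ref{averaging} and \ref{upper}
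\[
\|W_\tau(T)\Pi_{\lambda,R}\|\le G(T)+C(1+R)\eta,\qquad\lambda\ge\lambda_*,\ \tau\in\cD_\eps .
\]

{\bf Step 3: bounded frequencies.} Let $\lambda\le\lambda_*$, and let $y$ be a unit vector in the range of $\Pi_{\lambda,R}$. Then $\|Py\|\le\lambda_*+R$. As in \eqref{lip}, $W_{\tau_0}(\cdot)y$ is Lipschitz on $[0,T]$ with constant $C(1+\lambda_*+R)$. By \eqref{rho} and \eqref{gron},
\[
\|W_\tau(T)\Pi_{\lambda,R}\|\le M_0(T)+C(1+\lambda_*+R)\eps .
\]
Insert both bounds in \eqref{loc}. Let $\eps\to0$, then $\eta\to0$, and finally $R\to\infty$.
\end{proof}

\begin{Theorem}\label{stability}
If $\omega>\max\{\omega(0),\Gamma\}$, there is $\eps>0$ such that $\omega(\eps)\le\omega$.
\end{Theorem}
\begin{proof}
By Lemma \ref{fund} and \eqref{Gamma}, there is $T>2\bar\tau$ with
\[
C_0\sup_{[T-2\bar\tau,T]}\max\{M_0,G\}<e^{\omega T}.
\]
The functions $M_\eps$ are uniformly Lipschitz. So Proposition \ref{finite} gives $C_0\sup_{[T-2\bar\tau,T]}M_\eps\le e^{\omega T}$ for small $\eps$. By \eqref{voc}, $\sup_{[T-\bar\tau,T]}\|w\|\le e^{\omega T}\|f\|_\infty$ for all $\tau\in\cD_\eps$. It remains to iterate this estimate.
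\end{proof}

\section{Instability}\label{inst}

We first turn solutions of \eqref{ray} into solutions of \eqref{av}.

\begin{Lemma}\label{lower}
Let $a,b$ be smooth and $0<g<\|Y_{\gamma,c}(T)\|$. There is $R$ such that, for some arbitrarily large $\lambda$, one can find $y\in H$ with
\[
\|y\|=1,\qquad\|(P-\lambda)y\|\le R,\qquad\|V_{\lambda,c}(T)y\|>g .
\]
\end{Lemma}
\begin{proof}
Choose $X_0\in H^1(\RR;\CC^2)$, of unit $L^2$ norm, such that $X(t)=Y_{\gamma,c}(t)X_0$ satisfies $\|X(T)\|>g$. By Theorem \ref{defect}(b), there are unit vectors $z_n\rightharpoonup0$ with
\begin{equation}\label{packet}
(\psi-\psi(\gamma(s)))\,e^{isP}z_n\to0,\qquad\forall\,\psi\in C(\overline\Omega),\ s\in\RR .
\end{equation}
For $h\in L^2(\RR)$ define
\[
(\cT_nh)(\lambda)=\frac1{\sqrt{2\pi}}\int h(s)e^{is(P-\lambda)}z_n\,ds=\hat h(\lambda-P)z_n .
\]
By Plancherel's theorem, $\cT_n$ is an isometry into $L^2(\RR;H)$. Let $\nu$ be the product of $d\lambda$ and the uniform probability on $\zeta\in\{1,i\}$, and put
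\[
\cJ_n(p,q)=\zeta\,\cT_np+\overline{\zeta\,\cT_nq}\ \in L^2(\nu;H).
\]
The cross terms cancel in the average over $\zeta$, so $\cJ_n$ is a real-linear isometry. Direct substitution gives
\[
\begin{array}{c}
e^{it(P-\lambda)}\cJ_n(p,q)=\cJ_n\big(p(\cdot-t),q(\cdot+t)\big),\qquad c\cdot\cJ_nX=\cJ_n(A_cX),\\[2mm]
\|(P-\lambda)\cJ_nX_0\|=\|X_0'\| .
\end{array}
\]
For real continuous $\psi$, Plancherel's theorem and \eqref{packet} give
\[
\|\psi\,\cT_nh-\cT_n(\psi_\gamma h)\|^2=\int|h(s)|^2\,\|(\psi-\psi(\gamma(s)))e^{isP}z_n\|^2\,ds\to0 .
\]
Hence $\cJ_nX(t)$ solves \eqref{av} with a residual which tends to zero in $L^1(0,T;L^2(\nu;H))$. Setting $y_n=\cJ_nX_0$ and using \eqref{gron}, we find
\begin{equation}\label{limit}
\int\|V_{\lambda,c}(T)y_n\|^2\,d\nu\to\|X(T)\|^2,\qquad\int\|y_n\|^2\,d\nu=1 .
\end{equation}

Fix $\lambda_*$. We have $\int_{\lambda\le\lambda_*}\|\cT_nh\|^2d\lambda=\langle k(P)z_n,z_n\rangle$, where $k(x)=\int_{-\infty}^{\lambda_*-x}|\hat h|^2$. The operator $k(P)$ is compact, so $\int_{\lambda\le\lambda_*}\|y_n\|^2d\nu\to0$. Next, the set where $\|(P-\lambda)y_n\|>R\|y_n\|$ contributes at most $\|X_0'\|^2/R^2$ to $\int\|y_n\|^2d\nu$.

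Suppose that the conclusion fails, for a given $R$, for all $\lambda>\lambda_*$. Then \eqref{limit} yields $\|X(T)\|^2\le g^2+C\|X_0'\|^2/R^2$. This is false for large $R$.
\end{proof}

We now realize controls by delays. Fix $\eps\in(0,1]$ and $T_0>\bar\tau$. Call $\tau\in C^\infty([0,T_0])$ \emph{regular} if
\[
\tau_0<\tau<\tau_0+\eps,\qquad\tau'\le d,\qquad\tau'\notin\{0,1,2\}\ \mbox{a.e.},
\]
and $\tau$ is affine on $[0,\bar\tau]$ and near $T_0$. An affine function with a small negative slope gives an example.

\begin{Lemma}\label{realize}
Let $\tau$ be regular on $[0,T_0]$, let $T>T_0$, and let $c$ be a control vanishing on $[0,T_0]$. Let $\tau_*$ equal $\tau$ on $[0,T_0]$ and $\tau_0$ on $(T_0,T]$. Then $\tau$ has regular extensions $\tau_\lambda$ to $[0,T]$ such that, as $\lambda\to\infty$,
\[
\|\tau_\lambda-\tau_*\|_{L^1(0,T)}\to0,\qquad|e_{\lambda,\tau_\lambda}-c|_*\to0 .
\]
\end{Lemma}
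\begin{proof}
The images of Lebesgue measure on $[0,T_0]$ under $\tau(t)$ and $\tau(t)-2t$ are absolutely continuous. So $e_{\lambda,\tau}\to0$ weakly-$*$ there, by the Riemann--Lebesgue lemma.

On $[T_0,T]$, step functions with values of the form $m(\theta)$ are weak-$*$ dense among controls, since convex combinations are obtained by fast switching. By a diagonal argument, we may assume that $c=m(\theta_j)$ on finitely many intervals $I_j$. Adding multiples of $2\pi$, we may also assume that $\theta_j>0$. Choose $r_\lambda\in[0,2\pi)$ with $\lambda\tau_0+r_\lambda\in2\pi\mathbb Z$, and set
\[
\tau_\lambda(t)=\tau_0+\frac{\theta_j(\lambda t)+r_\lambda}\lambda,\qquad t\in I_j .
\]
Then $e_{\lambda,\tau_\lambda}(t)=(e^{-i\theta_j(\lambda t)},e^{i(\theta_j(\lambda t)-2\lambda t)})$, which tends weakly-$*$ to $m(\theta_j)$ on $I_j$.

The jump at $T_0$ is downward, and the other jumps are $O(1/\lambda)$. So all of them can be bridged with slope at most $d$, on intervals whose length tends to zero. Finally, we make $\tau_\lambda$ regular with a uniform error below $\lambda^{-2}$. To do so, continue $\tau$ affinely for a very short time, and interpolate the rest by a polygon. Tilt the polygon slightly downward so that no slope is $0$, $1$ or $2$. Then round each corner by an arc with strictly monotone derivative.
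\end{proof}

\begin{Theorem}\label{instability}
For every $\eps\in(0,1]$ there are a delay $\tau\in C^\infty([0,\infty))$, with $\tau_0<\tau<\tau_0+\eps$ and $\tau'\le d$, and a continuous history $f$, such that
\[
\limsup_{t\to\infty}\frac{\log\|U(t)\|}t\ge\Gamma .
\]
\end{Theorem}
\begin{proof}
In the setting of Lemma \ref{realize}, $\tau_*$ is a reference delay, and $c$ vanishes wherever $\tau_*\neq\tau_0$. Lemmas \ref{averaging} and \ref{lower} give, for every ray $\gamma$,
\begin{equation}\label{key}
\limsup_{\lambda\to\infty}\|W_{\tau_\lambda}(T)\|\ge\|Y_{\gamma,c}(T)\|
\end{equation}
when $a,b$ are smooth. The delays $\tau_\lambda$ do not depend on $a,b$, so Lemma \ref{smooth} extends \eqref{key} to general coefficients.

Let $\tilde c$ be any control. Its values on $[0,\tau_0)$ do not affect $Y_{\gamma,\tilde c}$, so we may take them to be zero. Let $c=0$ on $[0,T_0]$ and $c=\tilde c(\cdot-T_0)$ afterwards. Then
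\[
Y_{\gamma,c}(T)=Y_{\gamma,\tilde c}(T-T_0)\,Y_{\gamma,0}(T_0).
\]
The last factor is invertible, and its inverse has norm at most $e^{T_0\sup|a|/2}$. So the supremum of the right-hand side of \eqref{key}, over $\gamma$ and $c$, is at least $e^{-T_0\sup|a|/2}\,G(T-T_0)$.

By \eqref{Gamma}, we can therefore construct inductively times $T_n\ge n^2$, and successive regular extensions to $[0,T_n]$, such that
\[
\|W_\tau(T_n)\|\ge e^{(\Gamma-1/n)T_n}.
\]
They define one smooth delay on $[0,\infty)$. By Lemma \ref{fund}, the maps $f\mapsto e^{-(\Gamma-2/n)T_n}w(T_n)$ have norm at least $e^n$. The uniform boundedness principle provides $f$.
\end{proof}

\begin{Theorem}\label{main}
Under the standing assumptions on $\Omega$, $a$ and $b$, for every $\tau_0\ge0$ and $d\in(0,\infty]$,
\[
\lim_{\eps\to0^+}\omega(\eps)=\inf_{\eps>0}\omega(\eps)=\max\{\omega(0),\Gamma\}.
\]
In particular, \eqref{wave} is uniformly exponentially stable on $\cD_\eps$ for some $\eps>0$ if and only if $\omega(0)<0$ and $\Gamma<0$.
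\end{Theorem}
\begin{proof}
The function $\omega$ is nondecreasing on $[0,1]$. Theorem \ref{instability} gives $\omega(\eps)\ge\Gamma$ for all $\eps>0$, and Theorem \ref{stability} gives the upper bound.
\end{proof}

\section{Examples}\label{examples}

We apply the general results to the two usual arrangements of the feedbacks. We say that $a\ge0$ satisfies the \emph{geometric control condition} if $a$ is bounded below by a positive constant on a relatively open subset of $\overline\Omega$ which every ray meets during a fixed time interval $(0,L)$. By \cite{BLR} (see also \cite[Theorem 1.8]{LLTT}) and by compactness of $\cR$, after increasing $L$ if necessary there is $m_0>0$ such that
\begin{equation}\label{obs}
\int_0^L\|\sqrt a\,\re e^{itP}y\|^2\,dt\ge m_0\|y\|^2,\qquad\int_0^La(\gamma(s))\,ds\ge m_0,
\end{equation}
for all $y\in H$ and $\gamma\in\cR$.

\subsection{Proportional feedbacks: the sharp threshold}

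The following lemma is the energy argument of \cite{NP06}, in abstract form.

\begin{Lemma}\label{NP}
Let $Z$ be self-adjoint and $B$ bounded and real-linear, with $\int_0^L\|Be^{itZ}y\|^2dt\ge m_1\|y\|^2$ for some $m_1>0$ and all $y$. Let $\|K(t)\|\le k<1$. Then the solutions of
\[
z'=iZz-B^*\big[Bz(t)+K(t)Bz(t-\tau_0)\big]
\]
decay exponentially, with constants depending only on $L,m_1,k,\tau_0,\|B\|$.
\end{Lemma}
\begin{proof}
We may assume that $L\ge\tau_0$. The functional $\mathcal E(t)=\|z(t)\|^2+\int_{t-\tau_0}^t\|Bz\|^2$ satisfies
\[
\mathcal E'\le-(1-k)\big(\|Bz(t)\|^2+\|Bz(t-\tau_0)\|^2\big).
\]
Let $D$ be the integral of the last bracket over $[t,t+L]$. On this interval, $z(r)$ differs from $e^{i(r-t)Z}z(t)$ by at most $C\sqrt D$. Hence $\|z(t)\|^2\le CD$. Also $\int_{t-\tau_0}^t\|Bz\|^2\le D$. Thus $\mathcal E(t)\le C(\mathcal E(t)-\mathcal E(t+L))$, and the claim follows.
\end{proof}

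\begin{Theorem}\label{sharp}
Let $a\ge0$ satisfy \eqref{coeff} and the geometric control condition. Let $b=\kappa a$ with $\kappa\in\RR$, and let $d\in(0,\infty]$.

{\rm(i)} Assume $|\kappa|<\kappa_d$. For every $h>0$ there are $\eps,\omega,C>0$ such that
\[
\|U(t)\|\le Ce^{-\omega t}\sup_{[-h,0]}\|f\|,\qquad t\ge0,
\]
for all continuous delays with $0\le\tau\le h$, $\tau'\le d$, and $|\tau(t)-\tau(s)|\le\eps$ whenever $|t-s|\le1$.

{\rm(ii)} Assume $|\kappa|\ge\kappa_d$. For every $\tau_0\ge0$ and $\eps>0$ there are a smooth delay, with $\tau_0<\tau<\tau_0+\eps$ and $\tau'\le d$, and a solution such that
\[
\limsup_{t\to\infty}\frac{\log\|U(t)\|}t\ge\frac1{L+\tau_0}\log\Big(1+\Big(\frac{|\kappa|}{\kappa_d}-1\Big)\big(1-e^{-m_0/2}\big)\Big).
\]
The right-hand side does not depend on $\eps$. It is zero if $|\kappa|=\kappa_d$ and positive if $|\kappa|>\kappa_d$.
\end{Theorem}
\begin{proof}
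(i) Fix $\tau_0$. We apply Lemma \ref{NP} twice, using \eqref{obs}. For \eqref{w} with $\tau=\tau_0$, take $B=\sqrt a\,\re$ and $K=\kappa$; this gives $\omega(0)<0$. For \eqref{ray}, take $B=\sqrt{a_\gamma/2}$ and $K=\kappa A_c$, so that $\|K\|\le|\kappa|/\kappa_d<1$; this gives $\Gamma<0$. By Theorem \ref{main}, the class of delays with $\tau'\le d$ and $|\tau-\tau_0|\le\eps(\tau_0)$ is uniformly exponentially stable for some $\eps(\tau_0)>0$.

Cover $[0,h]$ by finitely many intervals of center $\tau_j$ and radius $\eps(\tau_j)/2$. Choose $T$ so that, in each of the corresponding classes, the supremum of $\|U\|$ over a window of length $h$ is at least halved after time $T$. Take $\eps$ with $(T+1)\eps\le\min_j\eps(\tau_j)/2$. On every interval of length $T$, a delay as in the statement agrees with a shifted member of one of these classes. Iteration gives the estimate.

(ii) Put $k=|\kappa|/\kappa_d\ge1$. Take any ray and the constant control $c=-\operatorname{sgn}(\kappa)(\alpha_d,\beta_d)$. The first equation in \eqref{ray} becomes
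\[
(\partial_t+\partial_s)p=\tfrac12a_\gamma\big[-p+|\kappa|\alpha_d\,p(t-\tau_0)+|\kappa|\beta_d\,q(t-\tau_0)\big],
\]
and the second is symmetric. Integration along characteristics shows that this system preserves order. By \eqref{int}, $p=q=1$ is a subsolution. So the bounded solution with history $p=q=1$ satisfies $p,q\ge1$. Consequently $(\partial_t+\partial_s)p\ge\frac12a_\gamma(k-p)$, and similarly for $q$. By \eqref{obs},
\[
p,q\ge\vartheta:=1+(k-1)(1-e^{-m_0/2})\quad\mbox{for }t\ge L .
\]
Iterating, $p,q\ge\vartheta^n$ for $t\ge n(L+\tau_0)$.

Now cut off the history outside $|s|\le2T$. The solution at time $T$ is unchanged for $|s|\le T$. Comparing $L^2$ norms and using the analogue of \eqref{voc}, we get $\Gamma\ge(\log\vartheta)/(L+\tau_0)$. Theorem \ref{instability} concludes the proof.
\end{proof}

\subsection{Feedbacks acting on different regions}

As in \cite{Pig,CP}, let $a=a_0\chi_{\cO}$ and $b=k\chi_{\tilde\cO}$, where $a_0,k>0$ are constants and $\cO,\tilde\cO$ are relatively open in $\overline\Omega$. We assume that \eqref{coeff} holds.

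\begin{Theorem}\label{trap}
Assume that $(\Omega\cap\tilde\cO)\setminus\cO$ contains a segment of length $l$ with $kl>2/\beta_d$. For $d\ge1$ this condition reads $kl>\pi$. Then for every $\tau_0\ge0$ there is $\omega>0$ with the following property. For all $a_0>0$ and $\eps>0$ there are a smooth delay, with $\tau_0<\tau<\tau_0+\eps$ and $\tau'\le d$, and a solution such that
\[
\limsup_{t\to\infty}\frac{\log\|U(t)\|}t\ge\omega .
\]
\end{Theorem}
\begin{proof}
Let $\gamma$ run through the segment for $s\in[0,l]$, and take $c=-(\alpha_d,\beta_d)$. Since $b\ge0$, system \eqref{ray} preserves order. Choose $\omega>0$ with $1+\omega l\le\frac12k\beta_dl\,e^{-\omega\tau_0}$, and put
\[
\underline p=e^{\omega t}s\,\chi_{[0,l]}(s),\qquad\underline q=e^{\omega t}(l-s)\,\chi_{[0,l]}(s).
\]
On $(0,l)$ we have $a_\gamma=0$ and $b_\gamma=k$. Since $\alpha_d\ge\beta_d$,
\[
(\partial_t+\partial_s)\underline p=e^{\omega t}(1+\omega s)\le\tfrac12k\beta_dl\,e^{\omega(t-\tau_0)}\le\tfrac12k\,(\alpha_d\underline p+\beta_d\underline q)(t-\tau_0),
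\]
and the symmetric inequality holds for $\underline q$. Each function jumps only downward along its own characteristics. So $(\underline p,\underline q)$ is a subsolution, and it lies below the solution with the same history. Hence $\Gamma\ge\omega$, and Theorem \ref{instability} applies.
\end{proof}

\begin{Remark}{\rm
This instability is caused by the fluctuation and not by the lag. Suppose that $a$ satisfies the geometric control condition, and take $a_0$ so large that $\inf_\gamma\int_0^L(a-b)(\gamma(s))\,ds>0$. Then every sufficiently small \emph{constant} delay gives exponential stability.

Indeed, take $\tau_0=0$. We have $\omega(0)<0$, because $a+b\ge a$. For constant $\tau$, the function $e_{\lambda,\tau}$ is within $1/\lambda$ of $(e^{-i\lambda\tau},0)$ in the norm $|\cdot|_*$. So the proofs in Section \ref{stab}, restricted to constant delays, only involve controls $(\alpha,0)$ with $|\alpha|\le1$. For these, \eqref{ray} decouples, and
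\[
\|Y_{\gamma,c}(T)\|\le\exp\Big(-\frac12\inf_{\gamma'\in\cR}\int_0^T(a-b)(\gamma'(s))\,ds\Big),
\]
which decays exponentially.}
\end{Remark}

\end{document}
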